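\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\operatorname{D}_\phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\barr}{bar}
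\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}

\title{On the sets that arise as natural domains\\ of Bregman operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman operators live on the domain of a distance-generating function (dgf), and their well-posedness also depends on the domain of its conjugate.
We determine which sets can play these roles, boundary points included.
Two convex sets with nonempty interior are the domains of a Legendre function and of its conjugate if and only if both are \(F_\sigma\) and each is invariant under addition of the barrier cone of the other.
We then ask whether the dgf can be taken to be the cumulant function of an exponential family.
Every convex \(F_\sigma\) subset of \(\R^n\) with nonempty interior is the domain of a cumulant function if and only if \(n\leq3\), and in these dimensions the function can be chosen of Legendre type.
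In \(\R^4\) we construct a domain on which, for every choice of the dgf, convex combinations are discontinuous in the topology that the dgf induces.

\medskip\noindent
\textbf{Keywords.} Bregman distance, Legendre function, effective domain, exponential family, natural parameter space.

\noindent
\textbf{AMS subject classifications.} 26B25, 49N15, 52A20, 44A10, 54E52.
\end{abstract}

\tableofcontents

\section{Introduction}

Let \(\phi:\R^n\to\R\cup\{\infty\}\) be a \emph{distance-generating function} (dgf): a proper, lower semicontinuous (lsc), convex function that is differentiable on \(\inte\dom\phi\neq\emptyset\).
Write
\[
\X\coloneqq\dom\phi,\qquad \Y\coloneqq\inte\X,\qquad \X^*\coloneqq\dom\phi^*.
\]
The \emph{Bregman distance} \(\D(x,y)\coloneqq\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}\) is finite on \(\X\times\Y\).
It defines the left and right \emph{Bregman--Moreau envelopes}
\begin{equation}\label{eq:env}
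y\mapsto\inf_{x\in\X}\bigl\{f(x)+\tfrac1\lambda\D(x,y)\bigr\}
\quad\text{and}\quad
x\mapsto\inf_{y\in\Y}\bigl\{g(y)+\tfrac1\lambda\D(x,y)\bigr\},
\end{equation}
and the corresponding sets of minimizers are the Bregman proximal mappings \cite{KS,WB}.

Themelis and Wang \cite{TW} showed that this theory becomes both simpler and more general when \(f\) and \(g\) are defined only on the \emph{natural domains} \(\X\) and \(\Y\).
Many of their hypotheses concern the pair \((\X,\X^*)\) alone.
The left proximal mapping is studied under \(\X^*=\R^n\) and the right one under \(\X=\R^n\), while openness of \(\X^*\) or of \(\X\) serves as a sufficient condition in \cite[Secs.~3.4 and 4.3]{TW}.
It matters which boundary points belong to these sets: in an example of \cite[Sec.~3.4]{TW}, a single boundary point of \(\X^*\) accounts for an empty value of the right proximal mapping.

\subsection*{Prescribing the domains}
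\addcontentsline{toc}{subsection}{Prescribing the domains}

Once the domains are treated as objects in their own right, it is natural to ask the inverse question: \emph{which sets, and which pairs of sets, are natural domains?}

The closest result we know is due to Pauwels \cite{Pau}.
He proved that a compact convex set can be the domain of a continuous Legendre function satisfying Bregman's classical sequential conditions only if it is a polytope.
The framework of \cite{TW} assumes neither continuity of \(\phi\) nor closedness of \(\X\), and we work in that generality.

We ask the question for two classes of dgfs.
The first consists of all Legendre functions.
The second consists of the \emph{cumulant functions} \(\phi(x)=\ln\int e^{\ip{\xi}{x}}\,d\mu(\xi)\), whose Bregman distances are the Kullback--Leibler divergences within exponential families \cite{BMDG}.
For these, \(\X\) is the \emph{natural parameter space} of the family.
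It is classical that this set is convex and that \(\phi\) is lsc \cite{BN,Bro}.
The boundary structure on the mean-value side was studied by Csisz\'ar and Mat\'u\v s through convex cores of measures \cite{CM}.
We are not aware of earlier work that decides whether natural parameter spaces obey any restriction beyond convexity and the \(F_\sigma\) property.

\subsection*{Contribution}
\addcontentsline{toc}{subsection}{Contribution}

Theorem~\ref{thm:pairs} characterizes the pairs \((\dom\phi,\dom\phi^*)\) of Legendre functions.
The necessity of its conditions is standard convex analysis; the point is that they are sufficient.

Our main result, Theorem~\ref{thm:main}, shows that for cumulant functions the answer depends on the dimension.
For \(n\leq3\), every convex \(F_\sigma\) set with nonempty interior is the domain of a Legendre cumulant function.
For \(n\geq4\), some such set is not the natural parameter space of any exponential family.

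The obstruction lies in the set itself.
Each dgf induces a topology on its domain, and on the set that we construct none of these topologies makes convex combinations continuous.
The idea of using a finer topology as an obstruction is borrowed from the theory of subgroups of the circle, where some \(F_\sigma\) subgroups are not convergence sets of sequences of characters \cite{Bir}.
No result of that theory is used.

\subsection*{Paper organization}
\addcontentsline{toc}{subsection}{Paper organization}

Section~\ref{sec:prelim} collects the required facts and introduces the topology induced by a dgf.
Section~\ref{sec:pairs} treats Legendre functions.
Section~\ref{sec:exp} treats cumulant functions, first in dimension at most three and then in dimension four.
Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation}
\addcontentsline{toc}{subsection}{Notation}

We write \(\mathbb B\) for the closed Euclidean unit ball.
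For \(S\subseteq\R^n\), the indicator and support functions are \(\delta_S\) and \(\sigma_S=\delta_S^*\), and the \emph{barrier cone} is \(\barr S\coloneqq\dom\sigma_S\).
For convex \(S\), \(\rec S\) is the recession cone of \(\cl S\) and \(S^\circ\) is the polar set.
For a set-valued mapping \(h\) we let \(h(S)\coloneqq\bigcup_{x\in S}h(x)\).
The distance to the empty set is \(\infty\), and countable families may be finite.

\section{Preliminaries on convex functions and their domains}\label{sec:prelim}

\subsection{Convex analysis}

A set is \(F_\sigma\) if it is a countable union of closed sets.
In \(\R^n\) this means that it is the union of an increasing sequence of compact sets.
The domain of an lsc function is \(F_\sigma\), being the union of its integer sublevel sets.

A proper lsc convex function is \emph{essentially smooth} if it is a dgf and the norm of its gradient tends to \(\infty\) at each boundary point of its domain.
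It is \emph{essentially strictly convex} if it is strictly convex on the convex subsets of the domain of its subdifferential.
It is \emph{Legendre} if it has both properties.

\begin{fact}\label{fact:cvx}
Let \(f:\R^n\to\R\cup\{\infty\}\) be proper.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{fact:smooth}
\textup{\cite[Thms.~26.1 and 26.3]{Roc}}
If \(f\) is lsc and convex, then \(f\) is essentially smooth iff \(\partial f\) is at most single valued, iff \(f^*\) is essentially strictly convex.
\item\label{fact:sum}
\textup{\cite[Thm.~16.4]{Roc}}
If \(f\) is convex and \(g:\R^n\to\R\) is convex, then \(\dom(f+g)^*=\dom f^*+\dom g^*\).
\item\label{fact:alt}
\textup{\cite[Thm.~21.1]{Roc}}
If \(f,g\) are convex and finite on a convex set \(S\), and \(\max\{f,g\}\geq0\) on \(S\), then \(\theta f+(1-\theta)g\geq0\) on \(S\) for some \(\theta\in[0,1]\).
\item\label{fact:hull}
\textup{\cite[Cor.~3.47]{RW}}
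If \(f\) is lsc and \emph{1-coercive}, that is, \(f(x)/\|x\|\to\infty\) as \(\|x\|\to\infty\), then its convex hull is proper and lsc.
\end{enumerate}
\end{fact}

\begin{fact}[polytopal approximation \cite{BI}]\label{fact:BI}
Let \(S\subseteq\R^d\) be a nonempty compact subset of a ball of radius \(\rho\), and let \(\eps\in(0,1)\).
There is \(S'\subseteq S\) with at most \(c(d,\rho)\,\eps^{-(d-1)/2}\) points such that \(S\subseteq\conv S'+\eps\mathbb B\).
\end{fact}

The usual statement provides a polytope that approximates \(\conv S\).
Projecting its vertices onto \(\conv S\) and applying Carath\'eodory's theorem gives the form above.

\subsection{The topology induced by a dgf}

Let \(\phi\) be proper and lsc, with domain \(\X\).
We write \(x^k\to_\phi x\) if \(x^k\to x\) in \(\X\) and \(\phi(x^k)\to\phi(x)\).
This is the \(\phi\)-attentive convergence of \cite{RW}.
For Legendre \(\phi\) it is equivalent to
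\[
\D(x^k,y)\to\D(x,y)\qquad\forall y\in\Y,
\]
because the differences \(\D(\cdot,y)-\D(\cdot,y')\) are affine functions whose slopes span \(\R^n\).
In particular, all right envelopes in \eqref{eq:env} are upper semicontinuous in this topology.
It coincides with the subspace topology used in \cite{TW} exactly when \(\phi\) is continuous on \(\X\).

\begin{definition}[continuous mixtures]
A proper lsc convex function \(\phi\) has \emph{continuous mixtures} if
\[
\theta_kx^k+(1-\theta_k)z^k\to_\phi\theta x+(1-\theta)z
\]
whenever \(x^k\to_\phi x\), \(z^k\to_\phi z\), and \([0,1]\ni\theta_k\to\theta\).
\end{definition}

\subsection{Cumulant functions}

A \emph{cumulant function} is a function \(\phi(x)=\ln\int e^{\ip{\xi}{x}}\,d\mu(\xi)\), with \(\mu\) a nonzero Borel measure on \(\R^n\), whose domain has nonempty interior.
It is a dgf, and it is strictly convex on its domain unless \(\mu\) is concentrated on a hyperplane \cite[Thms.~1.13 and 2.2]{Bro}.
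In statistics, its essential smoothness is called \emph{steepness}.

\begin{lemma}\label{lem:mix}
Every cumulant function has continuous mixtures.
\end{lemma}
\begin{proof}
The integrand at \(\theta_kx^k+(1-\theta_k)z^k\) converges pointwise and is bounded by \(e^{\ip{\xi}{x^k}}+e^{\ip{\xi}{z^k}}\).
These bounds converge pointwise, and by assumption their integrals converge to the finite integral of their limit.
The generalized dominated convergence theorem applies.
\end{proof}

\section{Natural domains of Legendre functions}\label{sec:pairs}

Both constructions in this section use the function \((s,t)\mapsto\ln(e^s+e^t)\).
It is smooth, convex, strictly increasing in each variable, and lies between \(\max\{s,t\}\) and \(\max\{s,t\}+\ln2\).
Hence, if \(f\) and \(g\) are convex and one of them is strictly convex, then \(\ln(e^f+e^g)\) is strictly convex on its domain.

\subsection{Prescribing one domain}

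The first step of the next proof, which produces a closed convex function with the given domain, is presumably folklore.

\begin{lemma}\label{lem:one}
Every convex \(F_\sigma\) set \(\X\subseteq\R^n\) with nonempty interior is the domain of a Legendre function whose conjugate is finite on \(\R^n\).
\end{lemma}
\begin{proof}
Write \(\X=\bigcup_{j\geq1}K_j\) with increasing compact sets \(K_j\subseteq j\mathbb B\).
The function \(x\mapsto\inf\{j^2:x\in K_j\}\) is lsc, majorizes \(\|x\|^2\), and has domain \(\X\).
By Fact~\ref{fact:cvx}\ref{fact:hull} its convex hull \(g\) is proper and lsc, and \(\dom g=\conv\X=\X\).
Thus \(u\coloneqq(g+\frac12\|\cdot\|^2)^*\) is finite and differentiable, with \(\dom u^*=\X\).

Choose \(x^0\) and \(\eps>0\) with \(x^0+\eps\mathbb B\subseteq\inte\X\), and let
\[
v(\xi)\coloneqq\ip{x^0}{\xi}+\eps\sqrt{1+\|\xi\|^2}.
\]
Since \(u^*\) is bounded on this ball, \(v-u\) is bounded above.
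Therefore \(w\coloneqq\ln(e^u+e^v)\) differs from \(u\) by a bounded function, and \(\dom w^*=\X\).
The function \(w\) is finite, differentiable, and strictly convex, so \(w^*\) is Legendre by Fact~\ref{fact:cvx}\ref{fact:smooth}.
\end{proof}

\subsection{Prescribing both domains}

\begin{theorem}[pairs of natural domains]\label{thm:pairs}
For convex sets \(\X,\X^*\subseteq\R^n\) with nonempty interior, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\X=\dom\phi\) and \(\X^*=\dom\phi^*\) for some Legendre function \(\phi\).
\item The same holds for some proper lsc convex function \(\phi\).
\item Both sets are \(F_\sigma\), and
\begin{equation}\label{eq:absorb}
\X+\barr\X^*\subseteq\X
\quad\text{and}\quad
\X^*+\barr\X\subseteq\X^*.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The implication ``(a) \(\Rightarrow\) (b)'' is trivial.
\begin{itemize}[leftmargin=*]
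\item ``(b) \(\Rightarrow\) (c)''
Both sets are domains of lsc functions.
The identity \(\phi=\phi^{**}\) gives \(\phi(x+d)\leq\phi(x)+\sigma_{\X^*}(d)\), which yields the first inclusion.
The second follows by symmetry.

\item ``(c) \(\Rightarrow\) (a)''
Lemma~\ref{lem:one} provides finite, differentiable, strictly convex functions \(u\) and \(w\) with \(\dom u^*=\X^*\) and \(\dom w^*=\X\).
Fix \(\xi^0\in\inte\X^*\) and let \(S\coloneqq\frac12(\xi^0+\cl\X^*)\).
This is a closed convex subset of \(\inte\X^*\) with \(\barr S=\barr\X^*\).
Define
\[
v\coloneqq(w+\delta_S)^*
\quad\text{and}\quad
\phi\coloneqq\ln(e^u+e^v).
\]
By Fact~\ref{fact:cvx} and \eqref{eq:absorb}, \(v\) is essentially smooth, \(\dom v=\X+\barr\X^*=\X\), and \(\dom v^*=S\).
Hence \(\phi\) is lsc, has domain \(\X\), and is strictly convex there.
On \(\inte\X\),
\[
\nabla\phi=(1-\tau)\nabla u+\tau\nabla v,
\qquad
\tau\coloneqq e^v/(e^u+e^v).
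\]
On bounded sets, \(u\) and \(\nabla u\) are bounded and \(v\) is bounded below, so \(\tau\) is bounded away from zero.
Thus \(\phi\) inherits essential smoothness from \(v\), and it is Legendre.

Since \(\phi\geq u\), we have \(\dom\phi^*\supseteq\X^*\).
Conversely, let \(\xi\in\dom\phi^*\).
Then \(\max\{u,v\}\geq\ip{\xi}{\cdot}-c\) for some \(c\in\R\).
By Fact~\ref{fact:cvx}\ref{fact:alt} there is \(\theta\in[0,1]\) with
\[
\theta u+(1-\theta)v\geq\ip{\xi}{\cdot}-c\quad\text{on }\X.
\]
If \(\theta<1\), Fact~\ref{fact:cvx}\ref{fact:sum} gives \(\xi\in\theta\X^*+(1-\theta)S\subseteq\X^*\).
If \(\theta=1\), it gives \(\xi\in\dom(u+\delta_\X)^*=\X^*+\barr\X\subseteq\X^*\).
\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:open}
Let each of \(\X,\X^*\subseteq\R^n\) be an open or a closed convex set with nonempty interior.
They are the domains of a Legendre function and of its conjugate iff \((\rec\X)^\circ\subseteq\rec\X^*\).
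\end{corollary}
\begin{proof}
For such sets, \eqref{eq:absorb} reads \(\barr\X^*\subseteq\rec\X\) and \(\barr\X\subseteq\rec\X^*\).
The closure of the barrier cone is the polar of the recession cone \cite[Cor.~14.2.1]{Roc}.
Hence each inclusion is equivalent to the stated one.
\end{proof}

\begin{example}[role of the boundary points]
Let \(\X=(\R\times(0,\infty))\cup\{0\}\), so that \(\barr\X=\{0\}\times(-\infty,0]\).
This ray is the recession cone of both
\[
\X_1^*=\{\xi:\xi_1^2+\xi_2\leq0\}
\quad\text{and}\quad
\X_2^*=[-1,1]\times(-\infty,0].
\]
Since \(\barr\X_1^*=\X\), the pair \((\X,\X_1^*)\) comes from a Legendre function.
Since \(\barr\X_2^*=\cl\X\), the pair \((\X,\X_2^*)\) satisfies only the second inclusion in \eqref{eq:absorb}, and it comes from no closed convex function.
By Corollary~\ref{cor:open}, it becomes realizable once the origin is removed from \(\X\).
\end{example}

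\section{An exponential family perspective}\label{sec:exp}

We now restrict attention to cumulant functions.
An \emph{exponential sum} is a finite sum of functions \(e^\ell\) with \(\ell\) affine.
If a series of exponential sums converges on a set with nonempty interior, then its logarithm is the cumulant function of a discrete measure.

\subsection{Screens}

Throughout this subsection, \(\X\subseteq\R^n\) is convex and \(\X=\bigcup_{j\geq1}K_j\) with increasing compact sets \(K_j\).
We want a series that diverges exactly outside \(\X\).
The difficulty is that an exponential which is large at one point is large on a half-space, and this half-space may reach distant parts of \(\X\).

\begin{definition}[screen]
A countable family \((Q_i)\) of compact subsets of \(\X\) \emph{fills} \(\X\) if every point of \(\X\) belongs to all but finitely many \(Q_i\).
A \emph{screen} is a countable family of pairs \((B_i,Q_i)\) of compact sets such that \((Q_i)\) fills \(\X\) and \(B_i\cap\conv Q_i=\emptyset\) for all \(i\).

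A set \(T\) is \emph{screened from} a compact set \(Q\subseteq\X\) if there is a screen with \(T\subseteq\bigcup_iB_i\) and \(Q\subseteq Q_i\) for all \(i\).
It is \emph{removable} if it is screened from every compact \(Q\subseteq\X\).
\end{definition}

For finite families the filling condition is vacuous.

\begin{lemma}[calculus of screens]\label{lem:calc}
The following hold:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{calc:comp}
If \((Q_i)\) fills \(\X\), each \(Q_i\) contains the compact set \(Q\), and \(T_i\) is screened from \(Q_i\), then \(\bigcup_iT_i\) is screened from \(Q\).
\item\label{calc:union}
Countable unions of removable sets are removable, and so are \(F_\sigma\) sets disjoint from \(\X\).
\item\label{calc:loc}
Let \(T\cap\X=\emptyset\).
Suppose that \(T\cap A\) is screened from \(Q\) whenever \(U\) is an open ball and \(A\subseteq U\), \(Q\subseteq\X\setminus U\) are compact.
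Then \(T\) is removable.
\item\label{calc:exp}
If \(\R^n\setminus\X\) is removable, then some series of exponential sums converges exactly on \(\X\).
\end{enumerate}
\end{lemma}
\begin{proof}~
\begin{itemize}[leftmargin=*]
\item ``(i)''
Take the union of the screens.
A point of \(\X\) lies outside only finitely many \(Q_i\), and each of the corresponding screens omits it only finitely often.

\item ``(ii)''
For the first claim, apply (i) with \(Q_i=Q\cup K_i\).
For the second, a compact set \(T\) disjoint from \(\X\) is screened from \(Q\) by the single pair \((T,Q)\), since \(\conv Q\subseteq\X\).

\item ``(iii)''
Let \(Q\subseteq\X\) be compact.
A Whitney covering of \(\R^n\setminus Q\) gives compact sets \(A_i\) that cover it and open balls \(U_i\) with \(A_i\subseteq U_i\subseteq\R^n\setminus Q\), each point lying in finitely many \(U_i\).
Apply (i) with \(T_i=T\cap A_i\) and \(Q_i=(Q\cup K_i)\setminus U_i\).

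\item ``(iv)''
Screen \(\R^n\setminus\X\) from each \(K_j\) and take the union over \(j\).
As in (i) this is a screen \((B_i,Q_i)\), and every point outside \(\X\) lies in infinitely many \(B_i\).
By separation and compactness, there are finitely many affine functions that are negative on \(Q_i\) and whose maximum is positive on \(B_i\).
Multiplying them by a large constant, we get an exponential sum \(E_i\) with \(E_i\leq2^{-i}\) on \(Q_i\) and \(E_i\geq1\) on \(B_i\).
The series \(\sum_iE_i\) has the required property.
\qedhere
\end{itemize}
\end{proof}

\begin{remark}\label{rem:tame}
By (ii) and (iv), in any dimension a convex set with nonempty interior is the domain of a cumulant function if both it and its complement are \(F_\sigma\).
This covers open, closed, and semialgebraic sets.
It does not cover an open disk together with a countable dense subset of its boundary.
\end{remark}

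The next lemma decomposes a compact set into shells around a closed subset.

\begin{lemma}[shells]\label{lem:shell}
Let \(A'\subseteq A\) and \(Q\subseteq\X\) be compact, and let \(h:A\setminus A'\rightrightarrows\R^n\) have values disjoint from \(Q\).
Let \(\Lambda\) be a closed set that contains every limit of points \(q^k\in h(b^k)\) with \(\dist(b^k,A')\to0\).
Then there are countably many pairs \((B_i,Q_i)\) of compact sets such that \((Q_i)\) fills \(\X\) and
\[
\textstyle\bigcup_iB_i=A\setminus A',
\qquad
Q\subseteq Q_i,
\qquad
h(B_i)\cap Q_i\subseteq\Lambda.
\]
\end{lemma}
\begin{proof}
If \(A'=\emptyset\), take the single pair \((A,Q)\).
Otherwise let \(R\) exceed the diameter of \(A\), and for \(i\geq1\) set
\begin{align*}
B_i&\coloneqq\bigl\{b\in A:\tfrac{R}{i+1}\leq\dist(b,A')\leq\tfrac Ri\bigr\},\\
Q_i&\coloneqq Q\cup\bigl\{x\in K_i:x\in\Lambda\text{ or }\dist(x,h(B_i))\geq\tfrac1i\bigr\}.
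\end{align*}
Only the filling property needs proof.
If \(x\in\X\) lies outside infinitely many \(Q_i\), then \(x\notin\Lambda\) and \(\dist(x,h(B_i))<1/i\) for infinitely many \(i\).
This contradicts the assumption on \(\Lambda\).
\end{proof}

\subsection{Dimension at most three}

\subsubsection{Removing the complement}

We call faces of dimension one \emph{edges}, and faces of dimension two in \(\R^3\) \emph{facets}.

\begin{lemma}\label{lem:plane}
If \(\X\subseteq\R^2\) is convex and \(F_\sigma\), then \(\R^2\setminus\X\) is removable.
\end{lemma}
\begin{proof}
If \(\X\) has empty interior, its complement is \(F_\sigma\).
Otherwise, \(C\coloneqq\cl\X\) has countably many edges, and their relative interiors are open in \(\bdry C\).
Each edge meets \(\X\) in an interval, so the points outside \(\X\) that are not extreme points of \(C\) form an \(F_\sigma\) set.

The extreme points of \(C\) form a closed set \(Z\).
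For \(U,A,Q\) as in Lemma~\ref{lem:calc}\ref{calc:loc}, no point of \(Z\cap A\) lies in \(\conv Q\).
Hence the single pair \((Z\cap A,Q)\) is a screen, and \(Z\setminus\X\) is removable.
Lemma~\ref{lem:calc}\ref{calc:union} concludes the proof.
\end{proof}

In \(\R^3\) there may be uncountably many edges, and uncountably many of them may share an endpoint.

\begin{lemma}\label{lem:space}
If \(\X\subseteq\R^3\) is convex and \(F_\sigma\) with nonempty interior, then \(\R^3\setminus\X\) is removable.
\end{lemma}
\begin{proof}
Let \(C\coloneqq\cl\X\).
The relative interiors of its facets are disjoint and open in \(\bdry C\).
Hence there are countably many facets, and the remaining part \(\Gamma\) of \(\bdry C\) is closed.
For \(b\in\Gamma\), let \(e(b)\subseteq\Gamma\) be the smallest face of \(C\) containing \(b\).
It is either \(\{b\}\) or an edge, possibly unbounded, with \(b\) in its relative interior.

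A \emph{half-face at \(b\)} is \(\{b\}\) in the first case.
In the second case it is either of the two closed pieces into which \(b\) divides \(e(b)\).
We use two observations.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1}
\emph{If \(Q\subseteq C\) misses a half-face at \(b\), then \(b\notin\conv Q\).}
Indeed, a convex combination of points of \(C\) that equals \(b\) involves only points of \(e(b)\), and \(e(b)\) minus the half-face is convex.
\item\label{O2}
\emph{If \(\Gamma\ni b^k\to b\), \(e(b)\) is an edge, and \(e(b^k)\ni q^k\to q\), then \(q\in e(b)\).}
Indeed, \([b,q]\subseteq\Gamma\) because \(\Gamma\) is closed.
If \(q\notin e(b)\), the midpoint of \([b,q]\) would lie in the relative interior of a nondegenerate triangle in \(C\), which is impossible for a point of \(\Gamma\).
\end{enumerate}
The open set \(\R^3\setminus C\) is removable.
By Lemma~\ref{lem:calc}\ref{calc:union}, it remains to treat three kinds of boundary points outside \(\X\).

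\begin{itemize}[leftmargin=*]
\item \emph{Points of facets.}
Let \(F=C\cap\{\ell=0\}\) be a facet, with \(\ell\) affine and nonnegative on \(C\), and let \(Q\subseteq\X\) be compact.
Apply Lemma~\ref{lem:plane} to \(\X\cap F\) in the plane \(\{\ell=0\}\).
It gives pairs \((B_i,Q_i)\) that screen \(F\setminus\X\) from \(Q\cap F\) in this plane.
The sets
\[
Q_i'\coloneqq Q_i\cup Q\cup\bigl(K_i\cap\{\ell\geq1/i\}\bigr)
\]
fill \(\X\) and satisfy \(\{\ell=0\}\cap\conv Q_i'=\conv Q_i\).
Hence the pairs \((B_i,Q_i')\) screen \(F\setminus\X\) from \(Q\).

\item \emph{Extreme points.}
Let \(U,A,Q\) be as in Lemma~\ref{lem:calc}\ref{calc:loc}; we may assume \(A\subseteq\Gamma\).
Let \(A'\) consist of the points of \(A\) that lie on a segment in \(C\) with both ends on \(\bdry U\).
This set is compact and contains no extreme point.
By \ref{O2}, \(\Lambda\coloneqq e(A')\) is closed.

Each \(b\in A\setminus A'\) has a half-face \(h(b)\subseteq U\), which therefore misses \(Q\).
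It also misses \(\Lambda\).
Indeed, a point of \(h(b)\cap e(b')\) with \(b'\in A'\) lies in \(U\), hence in the relative interior of \(e(b')\).
This forces \(e(b)=e(b')\), and thus \(b\in A'\).

By \ref{O2}, Lemma~\ref{lem:shell} applies, and it gives pairs with \(h(B_i)\cap Q_i=\emptyset\).
By \ref{O1} they screen \(A\setminus A'\) from \(Q\).

\item \emph{Relative interior points of edges.}
Let \(u\) be a standard basis vector or its negative, and let \(m\geq1\) be an integer.
Consider the closed set
\[
\Gamma_{u,m}\coloneqq\bigl\{b\in\Gamma:b\pm d\in C\text{ for some }d\in\mathbb B\text{ with }\ip ud\geq\tfrac1m\bigr\}.
\]
For \(b\in\Gamma_{u,m}\), the set \(h(b)\coloneqq\{q\in e(b):\ip{u}{q-b}\geq0\}\) is a half-face at \(b\).
By \ref{O2}, \(h\) has closed graph.
If \(h(b)\) is bounded, we call its endpoint other than \(b\) its \emph{tip}.
Two values of \(h\) that lie on different edges can meet only at a common tip.

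If \(b\notin\X\) lies in the relative interior of an edge, then one of its two half-faces misses the convex set \(\X\).
Hence it suffices to show that, for each \(u\) and \(m\), the set
\[
T\coloneqq\{b\in\Gamma_{u,m}:h(b)\cap\X=\emptyset\}
\]
is removable.
Let \(U,A,Q\) be as in Lemma~\ref{lem:calc}\ref{calc:loc}; we may assume \(A\subseteq\Gamma_{u,m}\).
We apply Lemma~\ref{lem:shell} twice.

First, \(A'\coloneqq\{b\in A:h(b)\cap Q\neq\emptyset\}\) is compact and disjoint from \(T\).
Lemma~\ref{lem:shell} with \(\Lambda=h(A')\) gives pairs \((B_i,Q_i)\).
By Lemma~\ref{lem:calc}\ref{calc:comp}, it is enough to screen each \(T\cap B_i\) from \(Q_i\).
Points \(b\in B_i\) and \(b'\in A'\) lie on different edges, since otherwise \(h(b)\) and \(h(b')\) would differ only within \([b,b']\subseteq U\), which misses \(Q\).
As \(h(B_i)\cap Q_i\subseteq h(A')\), it follows that
\begin{equation}\label{eq:tip}
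\text{for \(b\in B_i\), the set \(h(b)\) can meet \(Q_i\) only at its tip.}
\end{equation}

Second, \(B_i'\coloneqq\{b\in B_i:h(b)\cap Q_i\neq\emptyset\}\) is compact and disjoint from \(T\).
Let \(b\in B_i\) and suppose that \(h(b)\) meets \(h(b')\) for some \(b'\in B_i'\).
By \eqref{eq:tip}, \(h(b')\) has a tip in \(Q_i\).
This is also the tip of \(h(b)\), whether or not the two edges coincide, so \(b\in B_i'\).
Thus \(h(B_i\setminus B_i')\) misses \(h(B_i')\).
Apply Lemma~\ref{lem:shell} to \(B_i'\subseteq B_i\) and \(Q_i\), with \(\Lambda=h(B_i')\).
By \ref{O1}, the resulting pairs screen \(B_i\setminus B_i'\supseteq T\cap B_i\) from \(Q_i\).
\qedhere
\end{itemize}
\end{proof}

\subsubsection{Enforcing essential smoothness}

To obtain a Legendre function we need exponential sums that are small on a convex set and steep at its boundary.
In \(\R^3\), the bound of Fact~\ref{fact:BI} just fails to provide them, so the approximating set has to be thinned.

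\begin{lemma}\label{lem:steep}
Let \(C\subseteq\R^3\) be closed and convex with \(0\in\inte C\).
For each integer \(j\geq1\) there are an exponential sum \(H_j\) and \(t_j\in(0,1)\) such that \(H_j\leq2^{-j}\) on \(C\) and
\[
H_j(x)-H_j((1-t_j)x)\geq jt_j
\qquad\forall x\in j\mathbb B\cap\bdry C.
\]
\end{lemma}
\begin{proof}
The polar \(C^\circ\) is compact, and \(\sigma_{C^\circ}\) is at most \(1\) on \(C\) and equals \(1\) on \(\bdry C\).
Let \(M\) be large; implied constants depend only on \(C\).
Fact~\ref{fact:BI} gives \(S_0\subseteq C^\circ\) with \(O(M)\) points and \(C^\circ\subseteq\conv S_0+\frac1M\mathbb B\).

For \(x\in C\), call \(\{\xi\in C^\circ:\ip{\xi}{x}\geq1-\frac{\ln M}{M}\}\) the \emph{cap} of \(x\).
If it is nonempty then \(\|x\|\) is bounded away from zero, so the cap lies in a slab of width \(O(\frac{\ln M}{M})\).
Cut this slab into \(O(\ln M)\) slabs of width \(\frac1M\), and apply Fact~\ref{fact:BI} with \(d=2\) after projecting each onto a bounding plane.
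It follows that any finite subset of a cap lies within distance \(\frac2M\) of the convex hull of \(O(M^{1/2}\ln M)\) of its points, which we call its representatives.

As long as some cap contains more than \(M^{3/4}\) unmarked points of \(S_0\), mark all of these and choose representatives for them.
This stops after \(O(M^{1/4})\) rounds.
Let \(S\) consist of the unmarked points and of the \(O(M^{3/4}\ln M)\) representatives.
Then \(C^\circ\subseteq\conv S+\frac3M\mathbb B\).
Define
\[
H(x)\coloneqq M^{-4/5}\sum_{\xi\in S}e^{M(\ip{\xi}{x}-1)}.
\]
For \(x\in C\), every term of the sum is at most \(1\).
The cap of \(x\) contains \(O(M^{3/4}\ln M)\) points of \(S\), and each of the other \(O(M)\) terms is at most \(\frac1M\).
Hence \(\sup_CH\to0\) as \(M\to\infty\).

For \(x\in j\mathbb B\cap\bdry C\), some term is at least \(e^{-3j}\).
With \(t\coloneqq M^{-9/10}\), every term at \((1-t)x\) is at most \(\exp(-M^{1/10})\).
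Therefore
\[
\frac{H(x)-H((1-t)x)}{t}\geq M^{1/10}\Bigl(e^{-3j}-O(M)\exp(-M^{1/10})\Bigr),
\]
which tends to \(\infty\) with \(M\).
It remains to take \(M\) large enough.
\end{proof}

\begin{theorem}\label{thm:three}
If \(n\leq3\), every convex \(F_\sigma\) set \(\X\subseteq\R^n\) with nonempty interior is the domain of a Legendre cumulant function.
\end{theorem}
\begin{proof}
Let first \(n=3\).
Translates of cumulant functions are cumulant functions, so we may assume \(0\in\inte\X\).
Lemmas~\ref{lem:space} and \ref{lem:calc}\ref{calc:exp} give a series \(\sum_iE_i\) that converges exactly on \(\X\).
With \(H_j\) as in Lemma~\ref{lem:steep} for \(C=\cl\X\), let
\[
L(x)\coloneqq\sum_{k=1}^3\cosh x_k+\sum_iE_i(x)+\sum_jH_j(x).
\]
Then \(\phi\coloneqq\ln L\) is a cumulant function with domain \(\X\).
It is strictly convex, since the first sum prevents its measure from lying on a hyperplane.

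Let \(x\in\X\cap\bdry\X\) and \(j\geq\|x\|\).
The function \(L-H_j\) is convex and nonnegative, so its difference quotient between \((1-t_j)x\) and \(x\) is at least \(-L(0)\).
Hence
\[
L(x)-L((1-t_j)x)\geq t_j\bigl(j-L(0)\bigr).
\]
If \(\xi\in\partial\phi(x)\), then \(L(x)\xi\in\partial L(x)\), and the left-hand side is at most \(t_jL(x)\ip{\xi}{x}\).
This is impossible for large \(j\).
Thus \(\partial\phi\) is empty outside \(\inte\X\), and \(\phi\) is essentially smooth by Fact~\ref{fact:cvx}\ref{fact:smooth}.

For \(n<3\), apply this to \(\X\times\R^{3-n}\) and restrict \(\phi\) to \(\R^n\times\{0\}\).
The restriction is a strictly convex cumulant function.
Since this subspace meets \(\inte\dom\phi\), the chain rule \cite[Thm.~23.9]{Roc} shows that its subdifferential is again at most single valued.
\end{proof}

\subsection{A counterexample in dimension four}

The proof of Lemma~\ref{lem:space} rests on the countability of the two-dimensional faces, which fails in \(\R^4\).
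We exploit this failure as follows.
Take a compact family of quadrilaterals with no isolated members.
If \(\phi\) has continuous mixtures, Baire's theorem lets us transfer an upper bound on \(\phi\) from their centers to points on segments that join vertices of two nearby members.
We make these segments the diagonals of a new family of quadrilaterals, and repeat the argument with the other diagonals.
The bound survives every step, while the centers converge to a point outside the domain.

\subsubsection{Finite configurations}

A \emph{cell} is a quadruple \(E=(a,b,r,s)\) of points of \(\R^4\), its \emph{vertices}, such that the segments \([a,b]\) and \([r,s]\) are nondegenerate and meet in exactly one point \(p\), in the relative interior of both.
We call \(p\) the \emph{center}, and write \(a(E),\dots,p(E)\) when needed.
The vertices of a cell span a plane.
The distance between two cells is the largest of the five distances between corresponding vertices and centers.

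\begin{definition}[configuration]
A \emph{configuration} is a finite set of cells, each with a \emph{label} in \(\N=\{0,1,\dots\}\), such that:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1}
For each cell \(E\), some nonconstant affine function \(\ell_E\) vanishes at the vertices of \(E\) and is positive at all other vertices of the configuration.
\item\label{C2}
No point is a vertex of three cells, and the planes of two cells with a common vertex meet only at that point.
\item\label{C3}
Each cell \(G\) with positive label has two designated \emph{parents} \(F',F''\) in the configuration, with a common smaller label, such that \(a(G)=r(F')\) and \(b(G)=s(F'')\).
Neither \(r(G)\) nor \(s(G)\) is a vertex of an ancestor of \(G\).
\end{enumerate}
\end{definition}

\begin{lemma}[extension of a configuration]\label{lem:spawn}
Let \(F\) be a cell of a configuration, let \(k\) exceed all labels, and let \(\eta>0\).
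The configuration can be enlarged to a new one by adding:
\begin{enumerate}[label=\textup{(\roman*)}]
\item
two \emph{copies} \(E^1,E^2\) of each cell \(E\) that is \(F\) or an ancestor of \(F\), where \(E^i\) has the label of \(E\), is within distance \(\eta\) of \(E\), and has as parents the \(i\)-th copies of the parents of \(E\);
\item
a cell \(G\) with label \(k\) and parents \(F^1,F^2\), such that \(\|p(G)-p(F)\|\leq\eta\).
\end{enumerate}
Moreover, in the new configuration \(p(G)\) is not in the convex hull of the vertices of the cells whose label is smaller than that of \(F\).
\end{lemma}
\begin{proof}
For each cell \(E\), choose an affine function \(m_E\) such that the plane of \(E\) is \(\{\ell_E=m_E=0\}\).
Choose also an affine function \(w_E\) with
\[
w_E(r(E))>w_E(a(E))=w_E(b(E))>w_E(s(E)).
\]
Throughout, \(\eps>0\) is sufficiently small.

\begin{itemize}[leftmargin=*]
\item \emph{Copies.}
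Let \((\kappa_0,\kappa_1,\kappa_2)\coloneqq(0,-1,1)\).
For every cell \(E\) and \(i=0,1,2\), consider the plane
\[
\Pi_E^i\coloneqq\{m_E=i\eps,\ \ \ell_E=i^2\eps^2+\kappa_i\eps^3w_E\}.
\]
If \(v\) is a vertex of only one cell \(E\), let \(v^i\) be its projection onto \(\Pi_E^i\).
If it is a vertex of two cells \(E,E'\), their planes are transversal by \ref{C2}, and we let \(v^i\) be the unique point of \(\Pi_E^i\cap\Pi_{E'}^i\).
Then \(v^0=v\), and \(v^i\to v\) as \(\eps\to0\).
The points \(v^i\) are pairwise distinct, because \(m_E(v^i)=i\eps\) for each vertex \(v\) of \(E\).

For fixed \(i\), the points \(v^i\) that come from \(E\) are coplanar, so they form a cell \(E^i\) that converges to \(E\).
The collection of all the \(E^i\) satisfies \ref{C2}.
It satisfies \ref{C1} with
\[
\ell_{E^i}\coloneqq\ell_E-2i\eps\,m_E+i^2\eps^2-\kappa_i\eps^3w_E.
\]
Indeed, on \(E^j\) this function equals \((j-i)^2\eps^2+(\kappa_j-\kappa_i)\eps^3w_E\).
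If \(v\) is not a vertex of \(E\), its value at \(v^j\) tends to \(\ell_E(v)>0\).

We now discard \(E^1\) and \(E^2\) unless \(E\) is \(F\) or an ancestor of \(F\).
With labels and parents as in (i), the remaining cells form a configuration.

\item \emph{A new edge.}
Let \(\bar a\coloneqq r(F^1)\) and \(\bar b\coloneqq s(F^2)\).
By \ref{C3}, \(\bar a\) is a vertex of \(F^1\) only, and \(\bar b\) of \(F^2\) only.
Consider the affine function
\[
\ell\coloneqq\ell_F-3\eps\,m_F+2\eps^2+\eps^2\bigl[(2\eps-m_F)\,w_F(\bar a)+(\eps-m_F)\,w_F(\bar b)\bigr].
\]
Substitution gives
\[
\ell=
\begin{cases}
2\eps^2+O(\eps^3)&\text{on }\Pi_F^0,\\
\eps^3\bigl(w_F(\bar a)-w_F\bigr)&\text{on }\Pi_F^1,\\
\eps^3\bigl(w_F-w_F(\bar b)\bigr)&\text{on }\Pi_F^2.
\end{cases}
\]
If \(v\) is not a vertex of \(F\), then \(\ell(v^j)\to\ell_F(v)>0\).
By the choice of \(w_F\), the function \(\ell\) therefore vanishes at \(\bar a\) and \(\bar b\) and is positive at all other vertices.

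\item \emph{The new cell.}
The hyperplane \(\{\ell=0\}\) meets \(\Pi_F^1\) in a line through \(\bar a\), and \(\Pi_F^2\) in a line through \(\bar b\).
Neither line contains both points, since \(m_F(\bar a)\neq m_F(\bar b)\).
Choose a plane \(\Pi\subseteq\{\ell=0\}\) through \(\bar a\) and \(\bar b\) that contains neither line.
Then \(\Pi\cap\Pi_F^1=\{\bar a\}\) and \(\Pi\cap\Pi_F^2=\{\bar b\}\).

Let \(\bar p\) divide \([\bar a,\bar b]\) in the ratio in which \(p(F)\) divides \([r(F),s(F)]\), so that \(\bar p\to p(F)\) as \(\eps\to0\).
Fix \(\eps\) so small that all of the above and the bounds involving \(\eta\) hold.
Define
\[
G\coloneqq(\bar a,\bar b,\bar p+d,\bar p-d),
\]
where \(d\) is parallel to \(\Pi\) but not to \(\bar b-\bar a\).
No other cell \(E\) has both \(\bar a\) and \(\bar b\) as vertices, so \(\ell_E(\bar p)>0\).
For \(d\) small, the points \(\bar p\pm d\) are new and \(\ell_E\) is positive at both.
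With \(\ell_G\coloneqq\ell\), conditions \ref{C1}--\ref{C3} hold.
\end{itemize}
Finally, the vertices of \(G\) belong to no cell other than \(G\), \(F^1\), and \(F^2\).
Thus \(\ell\) is positive at all vertices of cells with label smaller than that of \(F\), whereas \(\ell(p(G))=0\).
\end{proof}

\subsubsection{The limit set}

\begin{theorem}\label{thm:four}
There is a convex \(F_\sigma\) set \(\X\subseteq\R^4\) with nonempty interior such that no proper lsc convex function with domain \(\X\) has continuous mixtures.
\end{theorem}
\begin{proof}~
\begin{itemize}[leftmargin=*]
\item \emph{Construction.}
Start from a single cell with label \(0\).
At step \(k=1,2,\dots\), apply Lemma~\ref{lem:spawn} to an existing cell \(F_k\), with new label \(k\) and accuracy \(\eta_k\).
Schedule the choices so that every cell ever created is chosen infinitely often.
Let \(G_k\) be the new cell and let \(\pi(k)<k\) be the label of \(F_k\).

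Let \(\gamma_k\in(0,\infty]\) be the distance from \(p(G_k)\) to the convex hull of the vertices of the cells that have label less than \(\pi(k)\) and are present after step \(k\).
We take \(\eta_1=1\) and \(\eta_{k+1}=\min\{\eta_k/2,\gamma_k/5\}\), so that
\[
\rho_k\coloneqq\sum_{i>k}\eta_i\leq\min\bigl\{\eta_k,\tfrac25\gamma_k\bigr\}.
\]
Every cell with label at most \(k\) arises from a cell present after step \(k\) by successive copying, at most once per later step.
Its parents arise in the same way from the parents of that cell.
In both cases the total displacement is at most \(\rho_k\).
In particular, all cells with label \(k\) arise from \(G_k\).

Identify a cell with the tuple \((a,b,r,s,p)\in(\R^4)^5\), and let \(\T_j\) be the closure of the set of all cells with label \(j\).
It is compact and nonempty.
Let \(P_j\) be the set of centers of the elements of \(\T_j\).
Let \(K_j\) be the convex hull of the vertices of the elements of \(\T_0\cup\dots\cup\T_j\), with \(K_{-1}\coloneqq\emptyset\).
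The sets \(K_j\) are compact and increasing, and \(P_j\subseteq K_j\).
Define
\[
\X\coloneqq\bigcup_jK_j.
\]
This is a convex \(F_\sigma\) set.
Its interior is nonempty, because the vertices of \(G_1\) and of one of its parents affinely span \(\R^4\) by \ref{C2}.

The displacement bound and compactness give two properties for every \(k\geq1\):
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1}
\(P_k\cap K_{\pi(k)-1}=\emptyset\), since \(2\rho_k<\gamma_k\).
\item\label{P2}
Each \(p\in P_k\) is within distance \(2\eta_k\) of \(p(F_k)\).
It lies on a segment \([r(E'),s(E'')]\), where \(E',E''\in\T_{\pi(k)}\) are within distance \(2\eta_k\) of \(F_k\).
\end{enumerate}

\item \emph{Transfer of an upper bound.}
Suppose that \(\phi\) is proper, lsc, and convex, with domain \(\X\) and continuous mixtures.
Fix \(j\in\N\).
The function \(E\mapsto\phi(r(E))+\phi(s(E))\) is real valued and lsc on the compact set \(\T_j\).
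By Baire's theorem it has a point of continuity \(\bar E_j\).
Both summands are lsc, so both are continuous at \(\bar E_j\).
Write \(\bar p_j\coloneqq p(\bar E_j)\in P_j\).

We claim that for every \(c>\phi(\bar p_j)\) and every neighborhood \(W\) of \(\bar p_j\),
\begin{equation}\label{eq:transfer}
P_k\subseteq W\cap\{\phi<c\}\quad\text{for some \(k\) with \(\pi(k)=j\).}
\end{equation}
The cells with label \(j\) are dense in \(\T_j\), and each is chosen infinitely often.
Hence there are steps \(k_i\to\infty\) with \(\pi(k_i)=j\) and \(F_{k_i}\to\bar E_j\).
If \eqref{eq:transfer} fails, pick \(p^i\in P_{k_i}\) outside \(W\cap\{\phi<c\}\).
By \ref{P2} and the choice of \(\bar E_j\), we have \(p^i\to\bar p_j\) and
\[
p^i=\theta_ir^i+(1-\theta_i)s^i,
\qquad
r^i\to_\phi r(\bar E_j),
\quad
s^i\to_\phi s(\bar E_j),
\]
with \(\theta_i\in[0,1]\).
Along a subsequence \((\theta_i)\) converges, and continuity of mixtures gives \(\phi(p^i)\to\phi(\bar p_j)<c\).
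This contradicts the choice of \(p^i\) and proves the claim.

\item \emph{Contradiction.}
Let \(j_0\coloneqq0\), \(c\coloneqq\phi(\bar p_0)+1\), and let \(W_0\) be a bounded open neighborhood of \(\bar p_0\).
Suppose that \(j_i\) and an open set \(W_i\) satisfy \(\bar p_{j_i}\in W_i\cap\{\phi<c\}\).
By \eqref{eq:transfer} there is \(j_{i+1}>j_i\) with \(\pi(j_{i+1})=j_i\) and \(\bar p_{j_{i+1}}\in W_i\cap\{\phi<c\}\).
By \ref{P1}, this point has an open neighborhood \(W_{i+1}\) with
\[
\cl W_{i+1}\subseteq W_i\setminus K_{j_i-1}.
\]
Let \(z\) be a cluster point of the bounded sequence \((\bar p_{j_i})\).
It lies in every \(\cl W_i\), so it lies in no \(K_j\), and \(z\notin\X\).
On the other hand, \(\phi(z)\leq c\) by lower semicontinuity.
This contradicts \(\dom\phi=\X\).
\qedhere
\end{itemize}
\end{proof}

\subsection{The dimension threshold}

We can now combine the two halves.

\begin{theorem}[natural domains and natural parameter spaces]\label{thm:main}
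Let \(\mathfrak D_n\) be the class of convex \(F_\sigma\) subsets of \(\R^n\) with nonempty interior, which is exactly the class of domains of dgfs on \(\R^n\).
The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(n\leq3\).
\item Every set in \(\mathfrak D_n\) is the domain of a Legendre cumulant function.
\item Every set in \(\mathfrak D_n\) is the domain of a cumulant function, that is, the natural parameter space of an exponential family.
\item Every set in \(\mathfrak D_n\) is the domain of a dgf with continuous mixtures.
\end{enumerate}
\end{theorem}
\begin{proof}
The description of \(\mathfrak D_n\) follows from Lemma~\ref{lem:one}.
\begin{itemize}[leftmargin=*]
\item ``(a) \(\Rightarrow\) (b)'' This is Theorem~\ref{thm:three}.
\item ``(b) \(\Rightarrow\) (c) \(\Rightarrow\) (d)'' The first implication is trivial, and the second is Lemma~\ref{lem:mix}.
\item ``(d) \(\Rightarrow\) (a)''
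Let \(n\geq4\) and let \(\X\) be as in Theorem~\ref{thm:four}.
If a dgf with domain \(\X\times\R^{n-4}\) had continuous mixtures, so would its restriction to \(\R^4\times\{0\}\), which is impossible.
\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the range of the domain-aware framework of \cite{TW}.
Every convex \(F_\sigma\) set with nonempty interior is a natural domain, and the inclusions \eqref{eq:absorb} are the only link between the domains of a Legendre function and of its conjugate.
Up to dimension three, steep exponential families already produce all natural domains.
From dimension four on they do not, because some domains admit no dgf whose topology is compatible with convex combinations.

Two questions remain open.
For \(n\geq4\) we have a sufficient condition (Remark~\ref{rem:tame}) and a necessary one (Lemma~\ref{lem:mix}) for a set to be a natural parameter space, but no intrinsic characterization.
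Moreover, Theorem~\ref{thm:three} prescribes only \(\dom\phi\).
An analogue of Theorem~\ref{thm:pairs} for cumulant functions would also have to account for the convex cores of \cite{CM}.

\end{document}
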